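\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\poly}{\operatorname{poly}}
\allowdisplaybreaks

\begin{document}

\title{Near-Equilibrium Spectrum Sharing in Polynomial Time for Access Points in the Plane with a Fixed Number of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
White-space access points (APs) learn their vacant channels from a database, but must still settle who uses which channel. Chen and Huang proved that, under the physical interference model with symmetric distances, this is a potential game. A Nash equilibrium is therefore reached after finitely many updates, but their argument gives no polynomial bound. In this paper, we prove a polynomial-time approximate version of that theorem for APs in the Euclidean plane and a fixed number of channels. For every fixed $\varepsilon>0$ and every fixed path loss factor $\theta>0$, a deterministic algorithm moves groups of APs to a profile in which each AP obtains at least $1-\varepsilon$ of its best response throughput. Transmission powers, noise levels and vacant channel sets are arbitrary. After a small perturbation of the noise, the profile is an exact Nash equilibrium and a global maximizer of the potential. For $\theta>2$, the degree of the polynomial depends neither on $\varepsilon$ nor on the number of channels, and the symmetric distances need only be within a constant factor of the Euclidean ones.
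\end{abstract}

\section{Introduction}

In a TV white-space network, a geo-location database protects the licensed users by telling each secondary access point (AP) which channels it may use. This does not protect the APs from one another. When they belong to different operators, a channel plan will last only if no AP gains much by leaving it.

Chen and Huang \cite{CH} modeled this situation as a game under the physical interference model. Their main result on it \cite[Theorem 4]{CH} is that, with symmetric distances, it is a potential game. It thus has a Nash equilibrium and the finite improvement property. The number of iterations is left as an unspecified parameter in their complexity analysis. They also noted that a global maximizer of the potential is an equilibrium of least total weighted interference, but their best response algorithm need not find one.

There are two obstacles to an efficient version of this theorem. First, interference levels span many orders of magnitude. A profile can be almost optimal for the potential while a weakly interfered AP is far from its best response, and moving that AP can unsettle the others. Second, every pair of APs interacts, and a single high-power AP can force any number of low-power APs off a channel. For arbitrary symmetric distances, finding an exact equilibrium is PLS-hard already with two channels \cite{SY}. The best worst-case polynomial-time guarantee that we know of is due to Caragiannis and Jiang \cite{CJ}. It covers two common channels with equal noise, and it allows an AP to improve its signal-to-interference-plus-noise ratio (SINR) by a factor of about $2.7371$.

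In this paper, we use the geometry of the network to bring this factor arbitrarily close to $1$, for any fixed number $M$ of channels. Our contributions are listed below and compared with earlier results in Table \ref{tab}.
\begin{itemize}
\item \emph{Approximation scheme for equilibrium}: For $N$ APs in the plane, fixed $M$, fixed $\varepsilon>0$ and any fixed path loss factor $\theta>0$, we find in polynomial time a profile in which every AP has at least $1-\varepsilon$ of its best response SINR and throughput. Powers, noise levels and vacant channel sets are unrestricted.
\item \emph{Global certificate}: The same profile maximizes the potential exactly once each AP's unused channels receive extra noise, equal to an $\varepsilon$ fraction of its current noise plus interference.
\item \emph{Faster algorithm for $\theta>2$}: In this range, $M$ and $\varepsilon$ affect only a multiplicative constant in the running time. The symmetric distances may also deviate from the Euclidean ones by a constant factor.
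\item \emph{Limits of the certificate}: Unless $\mathrm{P}=\mathrm{NP}$, the certificate cannot be obtained in polynomial time if $M$ is part of the input, or if $M=3$ and the geometric assumption is dropped.
\end{itemize}
The algorithm moves several APs at a time and is meant to be run by the database. We do not compute an exact equilibrium of the unperturbed game, and we do not bound the running time of the best response algorithm in \cite{CH}.

\begin{table}[t]
\caption{\label{tab}Guarantees for the AP channel selection game. The parameters $\sigma$ (distortion) and $\kappa$ (logarithmic range of the data) are defined in Section \ref{sec:model}.}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & Assumptions (besides symmetry) & Possible SINR gain & Time\\
\hline
\cite{CH} & none & $1$ & finite\\
\hline
\cite{CJ} & two common channels, equal noise & $2.7371+\varepsilon$ & randomized polynomial\\
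\hline
Theorem \ref{thm:main}, I & plane, $\theta>2$, constant $\sigma$ & $1/(1-\varepsilon)$ & $2^{(M/\varepsilon)^{O(1)}}\poly(N,\kappa)$\\
\hline
Theorem \ref{thm:main}, II & plane, $\theta>0$, $\sigma=1$ & $1/(1-\varepsilon)$ & $N^{(M/\varepsilon)^{O(1)}}\poly(\kappa)$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:phase} overcomes the first obstacle by a multi-phase algorithm, and Section \ref{sec:oracle} overcomes the second by implementing its subroutine. Section \ref{sec:hard} proves the hardness results. Section \ref{sec:related} discusses related work, and Section \ref{sec:concl} concludes.

\section{Non-Cooperative AP Channel Selection}\label{sec:model}

\subsection{System Model}

We use the model of \cite{CH}. There is a set $\mathcal N$ of $N\ge2$ APs and a set of $M$ channels of bandwidth $B$. AP $n$ has a power $P_n>0$, a coverage radius $d_n$, a nonempty set $\mathcal M_n$ of vacant channels, and a noise power $\omega^n_m>0$ on each $m\in\mathcal M_n$. Under a profile $\ba\in\Theta=\prod_n\mathcal M_n$, its throughput is
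\[
U_n(\ba)=B\log_2\left(1+\frac{P_n/d_n^\theta}{I_n(\ba)}\right),\qquad
I_n(\ba)=\omega^n_{a_n}+\sum_{i\ne n:\,a_i=a_n}\frac{P_i}{d_{in}^\theta}.
\]
As in the proof of \cite[Theorem 4]{CH}, we take $d_{ij}=d_{ji}$. We further assume that the APs have distinct known locations $z_n\in\mathbb R^2$, and that for some constant $\sigma\ge1$,
\begin{equation}\label{eq:geo}
d_{ij}\le \ell_{ij}\le\sigma d_{ij},\qquad\text{where }\ell_{ij}=\|z_i-z_j\|_2 .
\end{equation}
Euclidean distances correspond to $\sigma=1$. If the coverage areas are disjoint discs of a common radius $d$ and $d_{ij}=\ell_{ij}-d$, then $\sigma=2$ suffices.

Running times count arithmetic operations, including powers, and comparisons. We let $\kappa=2+\max|\log_2x|$, where $x$ ranges over all $P_n$, $\omega_m^n$ and $\ell_{ij}$. For rational data, $\kappa$ is at most linear in the input length. Constants written as $C$ or $O(1)$ depend only on $\theta$ and $\sigma$.

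Define the pair weight $w_{ij}=P_iP_j/d_{ij}^\theta$, the cost $c_n(\ba)=P_nI_n(\ba)$, and
\[
E(\ba)=\sum_nP_n\omega^n_{a_n}+\sum_{i<j:\,a_i=a_j}w_{ij}.
\]
The potential function of \cite{CH} is $\Phi=-2E$. A unilateral move of AP $n$ changes $E$ and $c_n$ by the same amount. We call the quantities $P_n\omega_m^n$ and $w_{ij}$ the \emph{terms}, and say that a term is \emph{active} at $\ba$ if it appears in $E(\ba)$.

For $S\subseteq\mathcal N$, let $E_S(\ba)$ be the sum of the active terms that involve an AP of $S$, and let $c(\ba,S)=\sum_{n\in S}c_n(\ba)$. Write $D(\ba,\bb)=\{n:a_n\ne b_n\}$. Then
\begin{gather}
E_S(\ba)\le c(\ba,S)\le2E_S(\ba),\label{eq:f1}\\
E(\ba)-E(\bb)=E_S(\ba)-E_S(\bb)\quad\text{whenever }D(\ba,\bb)\subseteq S.\label{eq:f2}
\end{gather}

\subsection{Certified Equilibrium}

The following notion adapts the certified solutions of \cite{MM} to the game.

\begin{defn}[\textbf{Certified Profile}]
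A profile $\ba$ is $\varepsilon$-certified if
\[
E(\ba)-E(\bb)\le\varepsilon\,c(\ba,D(\ba,\bb))\qquad\text{for all }\bb\in\Theta .
\]
\end{defn}

The error is measured against the costs of the deviating APs only, however small these are compared with $E(\ba)$.

\begin{lem}\label{lem:cons}
Let $\ba$ be $\varepsilon$-certified, with $0<\varepsilon<1/2$.
\begin{enumerate}
\item For all $n$ and $m\in\mathcal M_n$, we have $I_n(m,a_{-n})\ge(1-\varepsilon)I_n(\ba)$ and $U_n(\ba)\ge(1-\varepsilon)U_n(m,a_{-n})$.
\item If $\omega^n_m$ is raised by $\varepsilon I_n(\ba)$ for all $n$ and all $m\ne a_n$, then $\ba$ is a global maximizer of the potential, and hence an exact Nash equilibrium, of the resulting game.
\item $(1-2\varepsilon)E(\ba)\le\min_{\bb}E(\bb)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\bb=(m,a_{-n})$, the definition gives $c_n(\ba)-c_n(\bb)\le\varepsilon c_n(\ba)$. Together with $\log(1+(1-\varepsilon)x)\ge(1-\varepsilon)\log(1+x)$, this proves 1). The perturbation in 2) replaces $E(\bb)$ by $E(\bb)+\varepsilon c(\ba,D(\ba,\bb))$, which is minimized at $\bb=\ba$. Part 3) follows from $c(\ba,\mathcal N)\le2E(\ba)$.
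\end{proof}

A \emph{group update} is a simultaneous channel change by a set of APs. Our main result is the following.

\begin{thm}\label{thm:main}
Fix $\theta>0$ and $\sigma\ge1$. Assume symmetric distances satisfying (\ref{eq:geo}), and let $0<\varepsilon\le1/4$. In each of the cases below, a deterministic algorithm leads from any initial profile to an $\varepsilon$-certified profile by $O(N(N+M)(N^2+1/\varepsilon))$ group updates, each of which increases $\Phi$.
\begin{itemize}
\item Case I: $\theta>2$. The total running time is $2^{(M/\varepsilon)^{O(1)}}\poly(N,\kappa)$.
\item Case II: $\sigma=1$. The total running time is $N^{(M/\varepsilon)^{O(1)}}\poly(\kappa)$.
\end{itemize}
\end{thm}

\section{Multi-Phase AP Channel Selection}\label{sec:phase}

This section uses no geometry. We set
\[
\delta=\varepsilon/6,\qquad Q=4N+2/\delta,\qquad\Lambda=25Q .
\]

\subsection{Multi-Phase Channel Selection Algorithm}

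We first specify the subroutine that proposes group updates. For a vector $\pi$ and a set $S$, we write $\pi(S)=\sum_{n\in S}\pi_n$.

\begin{defn}[\textbf{Group Response}]
Let a profile $\ba$, a set $A\subseteq\mathcal N$, tolls $\pi_n\ge0$ and a tolerance $\eta>0$ be given. Define the net gain $G(\bb)=E(\ba)-E(\bb)-\pi(D(\ba,\bb))$. A group response to $(\ba,A,\pi,\eta)$ is a profile $\bb$ with $D(\ba,\bb)\subseteq A$ such that
\begin{equation}\label{eq:gr}
G(\bb)\ge G(\bb')-\delta\,c(\ba,D(\ba,\bb'))-\eta\qquad\text{whenever }D(\ba,\bb')\subseteq A .
\end{equation}
\end{defn}

Algorithm \ref{alg} works from large costs to small ones, following the phase structure of \cite{CFGS,CJ}. In phase $t$, APs with cost above a threshold $T_t$ pay a toll for moving. Those still above the threshold at the end of the phase are frozen for good.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{initialization:} take any profile $\ba=\ba^0$, and set $T_1=E(\ba^0)$, $A_1=\mathcal N$, $t=1$.
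\While{$A_t\ne\emptyset$}
 \State \textbf{set} $T_{t+1}=T_t/\Lambda$.
 \Repeat
  \State \textbf{set} $\pi_n=4\delta c_n(\ba)$ if $c_n(\ba)>T_t$, and $\pi_n=0$ otherwise.
  \State \textbf{compute} a group response $\bb$ to $(\ba,A_t,\pi,T_{t+1})$.
  \State \textbf{update} $\ba$ to $\bb$ if $G(\bb)\ge T_{t+1}$.
 \Until{no update was made in this pass}
 \State \textbf{set} $\ba^t=\ba$, $A_{t+1}=\{n\in A_t:c_n(\ba^t)\le T_t\}$, and then $t=t+1$.
\EndWhile
\State \textbf{return} $\ba^*=\ba$.
\end{algorithmic}
\caption{\label{alg}Multi-Phase AP Channel Selection Algorithm}
\end{algorithm}

\subsection{Convergence}

Apply (\ref{eq:gr}) to the last call of phase $t$. In that call the net gain is below $T_{t+1}$, and the APs of $A_{t+1}$ pay no toll. Hence, for any $\bb$ and $D=D(\ba^t,\bb)$,
\begin{align}
E(\ba^t)-E(\bb)&\le\delta\,c(\ba^t,D)+2T_{t+1}&&\text{if }D\subseteq A_{t+1},\label{eq:light}\\
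E(\ba^t)-E(\bb)&\le5\delta\,c(\ba^t,D)+2T_{t+1}&&\text{if }D\subseteq A_t.\label{eq:heavy}
\end{align}
Since $T_1=E(\ba^0)$, inequality (\ref{eq:light}) also holds for $t=0$. We first show that a phase disturbs the network very little.

\begin{lem}\label{lem:phase}
Suppose that $k$ updates have been made so far in phase $t$, and let $R$ be the set of APs that they moved. Then $k\le\delta Q\Lambda$ and $c(\ba^{t-1},R)\le QT_t$.
\end{lem}
\begin{proof}
For $n\in R$, let $\hat c_n$ be its cost just before its first move in the phase. A term that is active at $\ba^{t-1}$ and involves $R$ stays active until one of its APs moves, so it is counted in some $\hat c_n$. Thus $\sum_{n\in R}\hat c_n\ge E_R(\ba^{t-1})\ge c(\ba^{t-1},R)/2$.

AP $n$ pays at least $4\delta(\hat c_n-T_t)$ for its first move. The $k$ updates have therefore decreased $E$ by at least
\[
kT_{t+1}+2\delta\,c(\ba^{t-1},R)-4\delta NT_t .
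\]
Since $R\subseteq A_t$, inequality (\ref{eq:light}) for $t-1$ bounds the same decrease by $\delta c(\ba^{t-1},R)+2T_t$. It follows that
\[
kT_{t+1}+\delta\,c(\ba^{t-1},R)\le(4\delta N+2)T_t=\delta QT_t,
\]
which gives both claims.
\end{proof}

\begin{thm}\label{thm:phase}
For any symmetric distances, Algorithm \ref{alg} returns an $\varepsilon$-certified profile after $O(N(N+M)(N^2+1/\varepsilon))$ updates. In every call to the subroutine, $c(\ba,A)/\eta\le2N\Lambda^2$.
\end{thm}
\begin{proof}
Each phase is finite by Lemma \ref{lem:phase}, and $A_{t+1}$ is empty once $T_t<\min_{n,m}P_n\omega_m^n$. So the algorithm stops.

\emph{1) Certification.} Let $\bb\ne\ba^*$ and $D=D(\ba^*,\bb)$. Take the largest $t$ with $D\subseteq A_t$. Let $R_j$ be the set of APs moved in phase $j$, and put $S=\bigcup_{j>t}R_j\subseteq A_t$.

Consider a term that is active at $\ba^t$ and involves $S$. If $j>t$ is the first later phase that moves one of its APs, then the term is still active at $\ba^{j-1}$. By Lemma \ref{lem:phase},
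\[
E_S(\ba^t)\le\sum_{j>t}c(\ba^{j-1},R_j)\le2QT_{t+1}.
\]
A term that does not involve $S$ is active at $\ba^t$ exactly when it is active at $\ba^*$. So for every set $X$ of APs,
\begin{equation}\label{eq:transfer}
c(\ba^t,X\cup S)\le c(\ba^*,X)+4QT_{t+1}.
\end{equation}
By the choice of $t$, some $n\in D$ has $c_n(\ba^t)>T_t=25QT_{t+1}$. Taking $X=\{n\}$ gives $c(\ba^*,D)\ge21QT_{t+1}$.

Now $D(\ba^t,\bb)\subseteq D\cup S\subseteq A_t$. Using (\ref{eq:heavy}), then (\ref{eq:transfer}) with $X=D$, and finally $\delta Q\ge2$, we obtain
\[
E(\ba^*)-E(\bb)\le E(\ba^t)-E(\bb)\le5\delta\,c(\ba^*,D)+(20\delta Q+2)T_{t+1}\le6\delta\,c(\ba^*,D).
\]

\emph{2) Number of updates.} Put $T_0=\Lambda T_1$. If phase $t$ has a first update, moving a set $R$, then $T_{t+1}\le E_R(\ba^{t-1})\le QT_t$. At most $N^2$ terms are active, so some term lies in $[T_{t+1}/N^2,QT_t]\subset(T_{t+3},T_{t-1})$. There are at most $N(N+M)$ terms, and each lies in at most four such intervals. The total number of updates is thus at most $4N(N+M)\delta Q\Lambda$, and $\delta Q\Lambda=O(N^2+1/\varepsilon)$.

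\emph{3) Size of the calls.} During phase $t$, only APs of $A_t$ move and $E$ decreases. By (\ref{eq:f1}) and (\ref{eq:f2}),
\[
c(\ba,A_t)\le2E_{A_t}(\ba)\le2E_{A_t}(\ba^{t-1})\le2NT_{t-1}=2N\Lambda^2T_{t+1}.\qedhere
\]
\end{proof}

\section{Computing a Group Response}\label{sec:oracle}

We now fix an input $(\ba,A,\pi,\eta)$ with $A\neq\emptyset$, and write $c_n=c_n(\ba)$. All APs named in this section belong to $A$, and all matrices are indexed by $A$. The plan is to replace the weights $w_{ij}$ by simpler ones that admit dynamic programming, and to charge the error to the APs that move.

We write $\|\cdot\|$ for the spectral norm, which is monotone in the entries of a nonnegative matrix. We also use Schur's test: if $X$ is symmetric and nonnegative, and $Xh\le\lambda h$ for a positive vector $h$, then $\|X\|\le\lambda$.

Let $q$ be the least power of two with $q\ge64M^2$, and put $\beta=1/(16q^2)$. Let $L\ge4$ be a power of two, to be fixed in Lemma \ref{lem:error}. Below, powers of two may have negative exponents.

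\subsection{Interference Radius}

The \emph{radius} $\rho_n$ of AP $n$ is the power of two that satisfies
\[
\rho_n^\theta\le P_n^2/c_n<(2\rho_n)^\theta .
\]
It is roughly the distance at which the signal of $n$ falls to the level $I_n(\ba)$, and is unrelated to $d_n$. If $i\ne j$ share a channel, then $P_iP_j\ell_{ij}^{-\theta}\le w_{ij}\le\sqrt{c_ic_j}$. Hence
\begin{equation}\label{eq:sep}
\ell_{ij}^2\ge\rho_i\rho_j\qquad\text{if }i\ne j\text{ and }a_i=a_j .
\end{equation}
Comparing areas channel by channel gives the \emph{packing bound}: for $x\ge1$, a disc of radius $xr$ contains at most $9Mx^2$ APs of radius $r$.

For a power of two $r$, consider the standard grid of half-open squares of side $r$. Write $i\sim_rj$ if the squares containing $z_i$ and $z_j$ coincide or touch. Then $\ell_{ij}\le r$ implies $i\sim_rj$, which in turn implies both $\ell_{ij}\le3r$ and $i\sim_{2r}j$. The \emph{scale} $s_{ij}$ is the least power of two $r\ge\max(\rho_i,\rho_j)$ with $i\sim_rj$. In particular, $s_{ii}=\rho_i$.

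We use the following names for pairs of distinct APs.
\begin{itemize}
\item A pair is \emph{tight} if $i\sim_{\beta\max(\rho_i,\rho_j)}j$. In this case $s_{ij}=\max(\rho_i,\rho_j)$ and $\ell_{ij}\le3\beta s_{ij}$.
\item Any other pair is \emph{loose}. It satisfies $\ell_{ij}>\beta s_{ij}$. Indeed, either $s_{ij}=\max(\rho_i,\rho_j)$, or $i\sim_{s_{ij}/2}j$ fails.
\item A pair is \emph{distant} if $s_{ij}^2>L\rho_i\rho_j$.
\item A tight pair $\{u,v\}$ with $\rho_v<\rho_u$ is \emph{screened} if it has at least $L$ screens. A screen is an AP $u'\ne u$ with $a_{u'}=a_u$, $\rho_v<\rho_{u'}\le\rho_u$ and $\ell_{vu'}\le\rho_{u'}/2$.
\end{itemize}
Define two matrices by
\[
K_{ij}=\frac{w_{ij}}{\sqrt{c_ic_j}}\ \ (i\neq j),\quad K_{ii}=0,\qquad\quad
\Gamma_{ij}=\frac{P_iP_js_{ij}^{-\theta}}{\sqrt{c_ic_j}} .
\]
The definitions give
\begin{equation}\label{eq:loose}
\Gamma_{ij}\le2^\theta\left(\frac{\rho_i\rho_j}{s_{ij}^2}\right)^{\theta/2}\le2^\theta,\qquad\text{and}\qquad K_{ij}\le(\sigma/\beta)^\theta\,\Gamma_{ij}\ \text{ for loose pairs.}
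\end{equation}
For tight pairs, $K_{ij}$ can be arbitrarily large. To \emph{restrict} a matrix to a set of pairs is to set all its other entries to zero.

\begin{lem}\label{lem:norm}
The following bounds hold.
\begin{enumerate}
\item $\|\Gamma\|\le CM$.
\item The restriction of $K$ to screened pairs has norm at most $CM/L$.
\item If $\theta>2$, the restriction of $\Gamma$ to distant pairs has norm at most $CML^{-(\theta-2)/4}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $K^0$ be the restriction of $K$ to pairs with $a_i=a_j$. Schur's test with $h_n=\sqrt{c_n}$ gives $\|K^0\|\le1$. Sums over $r$ and $s$ below run over powers of two.

1) Let $x$ be a nonnegative vector and put $p_n=P_nx_n/\sqrt{c_n}$. For a grid square $\Omega$ of side $r$, let $p_m(\Omega)$ be the sum of $p_n$ over the APs in $\Omega$ with $\rho_n\le r$ and $a_n=m$. Each square coincides with or touches nine squares. By the Cauchy--Schwarz inequality,
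\[
x^{T}\Gamma x\le\sum_rr^{-\theta}\sum_{\substack{i\sim_rj\\ \rho_i,\rho_j\le r}}p_ip_j\le9M\sum_rr^{-\theta}\sum_{\Omega,m}p_m(\Omega)^2 .
\]
Expand the squares on the right. The product $p_i^2$ occurs only for $r\ge\rho_i$. A product $p_ip_j$ with $i\ne j$ occurs only if $a_i=a_j$ and $r\ge\ell_{ij}/\sqrt2$. Summing the geometric series gives
\[
x^T\Gamma x\le CM\Big(\sum_ip_i^2\rho_i^{-\theta}+\sum_{i\ne j:\,a_i=a_j}p_ip_j\ell_{ij}^{-\theta}\Big)\le CM\left(2^\theta x^Tx+x^TK^0x\right).
\]
This proves the claim, since the norm of $\Gamma$ is attained at a nonnegative vector.

2) Let $u'$ be a screen of $\{u,v\}$. By (\ref{eq:sep}), $\ell_{uu'}\ge\rho_{u'}\ge2\ell_{vu'}$, so $\ell_{uv}\ge\ell_{uu'}/2$. Therefore $w_{uv}\le(2\sigma)^\theta w_{uu'}P_v/P_{u'}$. Since $s_{u'v}=\rho_{u'}$ and $\rho_{u'}^{-\theta}\ge c_{u'}/P_{u'}^2$, we get
\[
K_{uv}\le(2\sigma)^\theta K^0_{uu'}\frac{P_v\sqrt{c_{u'}}}{P_{u'}\sqrt{c_v}}\le(2\sigma)^\theta K^0_{uu'}\Gamma_{u'v}.
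\]
Averaging over $L$ screens shows that the restriction is entrywise at most $(2\sigma)^\theta(K^0\Gamma+\Gamma K^0)/L$. Now apply 1).

3) Put $\lambda_{ij}=s_{ij}^2/(\rho_i\rho_j)$ and $\nu=(\theta+2)/4>1$. By (\ref{eq:loose}), a distant pair has $\Gamma_{ij}\le2^\theta L^{-(\theta-2)/4}\lambda_{ij}^{-\nu}$. For fixed $i$, the packing bound allows at most $81M(s/r)^2$ APs $j$ with $\rho_j=r$ and $s_{ij}=s$. Hence
\[
\sum_j\lambda_{ij}^{-\nu}\rho_j\le81M\rho_i\sum_{s\ge\rho_i}\ \sum_{r\le s}\left(\frac{\rho_i}{s}\right)^{\nu-1}\left(\frac rs\right)^{\nu-1}\le CM\rho_i .
\]
Schur's test with $h=\rho$ finishes the proof.
\end{proof}

\subsection{Network Partition}

We next cut the network into pieces of bounded diameter at every scale. An ordinary shifted grid is not enough, because it may separate a tight pair of very large weight. We therefore contract the tight pairs first, and show that this does not collapse the plane.

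For a power of two $r$, let $V_r=\{n\in A:\rho_n\le r\}$. A \emph{walk} in $V_r$ is a sequence of its APs in which consecutive APs are distinct. Give the step $\{i,j\}$ the weight $0$ if it is tight, and the weight $\ell_{ij}+\sqrt{r\ell_{ij}}$ if it is loose. Let $\psi_r(i,j)$ be the least weight of a walk from $i$ to $j$ in $V_r$.

\begin{lem}\label{lem:walk}
For all $i,j\in V_r$, we have $\ell_{ij}\le r+2q\,\psi_r(i,j)$.
\end{lem}
\begin{proof}
We first prove that every walk in $V_r$ whose ends are at distance at least $r/(4q)$ satisfies
\begin{equation}\label{eq:root}
\sum_{\text{loose steps }\{u,v\}}\sqrt{\ell_{uv}}\ge\frac{\sqrt r}{2q}.
\end{equation}
We use induction on $r$. For small $r$, the set $V_r$ is empty and there is nothing to prove.

Put $\zeta=r/(4q^2)$. If a loose step has Euclidean length at least $\zeta$, then (\ref{eq:root}) holds. Otherwise every step has length at most $\zeta$, because $3\beta r\le\zeta$. Let $f$ denote the distance from the first AP of the walk. Along the walk, $f$ goes from $0$ to at least $q\zeta$.

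For $k=0,\dots,q/4-1$, select a subwalk as follows. It ends at the first AP with $f\ge(4k+2)\zeta$, and starts at the last earlier AP with $f<(4k+1)\zeta$. Its ends are more than $\zeta$ apart, and $4k\zeta\le f<(4k+3)\zeta$ throughout. In particular, no two subwalks share an AP.

All subwalks lie within distance $r/(4q)$ of the first AP. By (\ref{eq:sep}), they contain at most one AP for each channel and each of the $\log_2q$ radii in $(r/q,r]$. So at least $q/4-M\log_2q$ subwalks lie in $V_{r/q}$. This number is at least $\sqrt q$, since $\log_2q\le\sqrt q$ and $q/4\ge2M\sqrt q$. As $\zeta=(r/q)/(4q)$, the induction hypothesis applies to each such subwalk, and each contributes at least $\sqrt{r/q}/(2q)$. This proves (\ref{eq:root}).

Now split any walk from $i$ to $j$ greedily into pieces, ending a piece as soon as it reaches distance at least $r/(4q)$ from its own start. The ends of the leftover piece are less than $r$ apart. The ends of a completed piece are at distance at most $r/(4q)$ plus the length of its last step. This is at most $r+\sum\ell_{uv}$, where the sum runs over the loose steps of the piece. By (\ref{eq:root}), $r\le2q\sum\sqrt{r\ell_{uv}}$, so the distance is at most $2q$ times the weight of the piece. Adding up the pieces proves the lemma.
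\end{proof}

For $i\in V_r$ and coordinates $k=1,2$, define
\[
\varphi^k_r(i)=\min_{j\in V_r}\left(z_j^k+2q\,\psi_r(i,j)\right).
\]
By Lemma \ref{lem:walk} and the triangle inequality for $\psi_r$,
\begin{equation}\label{eq:phi}
z_i^k-r\le\varphi_r^k(i)\le z_i^k,\qquad|\varphi_r^k(i)-\varphi_r^k(j)|\le2q\,\psi_r(i,j).
\end{equation}
From now on, $r$ ranges over the powers of two from $\min_n\rho_n$ to $\bar r=\max_{i,j}s_{ij}$. There are $O(\kappa+\log N)$ of them. Choose a single shift $\xi$ uniformly from $[0,1)$. The \emph{label} of $i\in V_r$ at scale $r$ is
\[
\left(\lfloor\varphi_r^k(i)/(Lr)+\xi\rfloor\right)_{k=1,2}.
\]
Let $\Pi_r$ be the partition of $V_r$ in which two APs share a class if their labels agree at all scales from $r$ to $\bar r$. For $r<\bar r$, each class of $\Pi_r$ lies in a class of $\Pi_{2r}$. A pair $\{i,j\}$ is \emph{separated} if $i$ and $j$ lie in different classes of $\Pi_{s_{ij}}$.

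\begin{lem}\label{lem:part}
Every class of $\Pi_r$ has diameter at most $2Lr$. A tight pair is never separated. A loose pair is separated with probability at most $48q/L$.
\end{lem}
\begin{proof}
By (\ref{eq:phi}), each coordinate varies by at most $(L+1)r$ within a class, and $\sqrt2(L+1)\le2L$. A tight pair has $\psi_r(i,j)=0$ for all $r\ge s_{ij}$, so its labels agree at those scales. For a loose pair, a union bound over scales and coordinates, together with $\ell_{ij}\le3s_{ij}$, bounds the probability by
\[
\sum_{r\ge s_{ij}}\frac{4q(\ell_{ij}+\sqrt{r\ell_{ij}})}{Lr}\le\frac{4q}{L}\sum_{t\ge0}\left(3\cdot2^{-t}+\sqrt3\cdot2^{-t/2}\right)\le\frac{48q}{L}.\qedhere
\]
\end{proof}

\subsection{Simplified Weights}

Put $W=(2\sigma/\beta)^\theta c(\ba,A)$, and cap the weights of pairs in $A$ by setting $\bar w_{ij}=\min(w_{ij},W)$. By (\ref{eq:loose}), this does not affect loose pairs. For each $\xi$, define weights $\tilde w_{ij}$ as follows.
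\begin{itemize}
\item Screened pairs and separated pairs get $\tilde w_{ij}=0$.
\item The remaining tight pairs get $\tilde w_{ij}=\bar w_{ij}$.
\item In Case I, a remaining loose pair gets $\tilde w_{ij}=0$ if it is distant, and $\tilde w_{ij}=w_{ij}$ otherwise.
\item In Case II, a remaining loose pair gets $\tilde w_{ij}=P_iP_j/\hat\ell_{ij}^{\,\theta}$. Here $\hat\ell_{ij}$ is the distance between the centers of the grid squares of side $\beta s_{ij}/L$ that contain $z_i$ and $z_j$.
\end{itemize}
In the last item, $|\hat\ell_{ij}-\ell_{ij}|\le2\ell_{ij}/L$, so $|\tilde w_{ij}-w_{ij}|\le Cw_{ij}/L$. In all cases, $\tilde w_{ij}\le2^\theta W$.

Let $\Delta^\xi$ be the matrix with zero diagonal and entries $|\bar w_{ij}-\tilde w_{ij}|/\sqrt{c_ic_j}$. Let $\Delta=\mathbb E_\xi\Delta^\xi$.

\begin{lem}\label{lem:error}
There is a choice $L=(M/\delta)^{O(1)}$ for which $\|\Delta\|\le\delta/4$.
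\end{lem}
\begin{proof}
On tight pairs, $\Delta$ is at most the restriction of $K$ to screened pairs. On a loose pair, Lemma \ref{lem:part} gives $\Delta_{ij}\le K_{ij}(48q+C)/L$, unless we are in Case I and the pair is distant. For such a pair, $\Delta_{ij}\le K_{ij}$. By (\ref{eq:loose}) and Lemma \ref{lem:norm},
\[
\|\Delta\|\le CM\beta^{-\theta}\left(q/L+L^{-(\theta-2)/4}\right)
\]
in Case I. The same bound without the last summand holds in Case II. Since $q$ and $1/\beta$ are polynomial in $M$, the claim follows.
\end{proof}

For each $\xi$, we build a binary tree whose leaves are the APs of $A$, and identify each node with the set of leaves below it. For increasing $r$, each class of $\Pi_r$ is assembled from its \emph{parts}, by merging two sets at a time. The parts are the classes of $\Pi_{r/2}$ that it contains, if any, and its single APs of radius $r$. Finally, the classes of $\Pi_{\bar r}$ are merged.

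\begin{lem}\label{lem:cut}
There is a bound $J=(M/\delta)^{O(1)}$ such that every node $Z$ of the tree has the following property.
\begin{itemize}
\item In Case I, one can find a set of at most $J$ APs that meets every pair $\{i,j\}$ with $i\in Z$, $j\notin Z$ and $\tilde w_{ij}\ne0$.
\item In Case II, the matrix $(\tilde w_{ij})_{i\in Z,\,j\in A\setminus Z}$ has rank at most $J$.
\end{itemize}
\end{lem}
\begin{proof}
If $\tilde w_{ij}\ne0$, then $i$ and $j$ share a class of $\Pi_{s_{ij}}$. So the matrix vanishes when $Z$ is a union of classes of $\Pi_{\bar r}$. Every other node $Z$ is a union of parts of some class $Y\in\Pi_r$. It splits no class of a lower scale, so each nonzero entry has $s_{ij}\ge r$. We mark two kinds of APs.

First, mark the APs of $Y$ with radius at least $r/L$. As $Y$ has diameter at most $2Lr$, the packing bound limits their number to $O(ML^4\log L)$.

Second, mark every $u$ with $\rho_u\ge r$ that forms an unscreened tight pair with some $v\in Y$ of radius less than $r$. Such a $u$ is within distance $\rho_u/4+2Lr$ of every AP of $Y$. By the packing bound, $O(ML^2\log L)$ of them have $\rho_u\le8Lr$. Each of the others is within distance $\rho_u/2$ of every AP of $Y$. If $L+1$ of these shared a channel, then the pair of one with the largest radius would have the other $L$ as screens, a contradiction. So there are at most $ML$ of them.

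Now let $\tilde w_{ij}\ne0$, where $i\in Z$ and $j\notin Z$ are both unmarked. Then $\rho_i<r/L$. If the pair were tight, we would have $\rho_j=s_{ij}\ge r$, and $j$ would be marked. So the pair is loose. It is also distant, since $s_{ij}^2\ge r\rho_j>L\rho_i\rho_j$. In Case I this contradicts $\tilde w_{ij}\ne0$, and the marked APs form the required set.

In Case II, let $i'\in Z$ be another unmarked AP in the same grid square of side $\beta r/L$ as $i$. Both $i$ and $i'$ have radius at most $r/2$, and they share all larger grid squares. Since $s_{ij}\ge r$, this gives $s_{i'j}=s_{ij}$.

The pair $\{i',j\}$ is loose. Otherwise we would have $\rho_j\ge r$ and $i'\sim_{\beta\rho_j}j$, which would make $\{i,j\}$ tight. It is not separated, because $i,i'\in Y$ and $\{i,j\}$ is not separated. Moreover $\hat\ell_{i'j}=\hat\ell_{ij}$, so $\tilde w_{i'j}/P_{i'}=\tilde w_{ij}/P_i$.

Thus, after the marked rows and columns are deleted, rows in the same grid square are proportional. Only $O(L^4/\beta^2)$ such squares meet $Y$, and each deleted row or column adds at most one to the rank.
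\end{proof}

\subsection{Group Response Algorithm}

For a profile $\bb$ that agrees with $\ba$ outside $A$, let $y_n=\mathbf e_{b_n}-\mathbf e_{a_n}\in\mathbb R^M$, where $\mathbf e_m$ is the $m$-th unit vector.

\begin{lem}\label{lem:dp}
Fix $\xi$ and arbitrary functions $f_n$, and let
\[
F(\bb)=\sum_{n\in A}f_n(b_n)+\sum_{i<j}\tilde w_{ij}\langle y_i,y_j\rangle .
\]
A profile with $F(\bb)\le\min F+\eta$ can be found in time $M^{O(J)}\poly(N)$ in Case I, and in time $(2+NW/\eta)^{O(MJ)}\poly(N)$ in Case II.
\end{lem}
\begin{proof}
At each node $Z$ we store a list of channel assignments to $Z$. A leaf stores all its feasible channels. At an inner node, the candidates are all combinations of one assignment from each child's list. Let $F_Z$ be the part of $F$ that involves only APs of $Z$. We prune the candidates as follows.

In Case I, let $X$ be the set from Lemma \ref{lem:cut}. For each assignment $\alpha$ to $X$, consider the candidates that agree with $\alpha$ on $X\cap Z$. If there are any, keep one that minimizes $F_Z$ plus the pair terms between $Z$ and $X\setminus Z$, where $X\setminus Z$ is assigned by $\alpha$. Every other nonzero pair term leaving $Z$ has its inner endpoint in $X$. Hence, in any full profile, a candidate can be replaced by a kept one without increasing $F$. The list has at most $M^J$ entries.

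In Case II, define the \emph{field} of a candidate as the vector $\big(\sum_{i\in Z}\tilde w_{ij}y_i\big)_{j\in A\setminus Z}$. Scan the candidates in order of increasing $F_Z$. Keep a candidate if its field differs from all previously kept fields by more than $\eta'=\eta/(2N^2)$ in the maximum norm. Since $\|y_j\|_1\le2$, in any full profile a candidate can be replaced by a kept one while increasing $F$ by at most $2N\eta'=\eta/N$.

By Lemma \ref{lem:cut}, the fields lie in a subspace of dimension at most $MJ$. Their maximum norm is at most $2^\theta NW$. Comparing volumes in that subspace bounds the list size by $(1+2^{\theta+1}NW/\eta')^{MJ}$.

In both cases, start from a minimizer of $F$ and make these replacements from the leaves upward. There are fewer than $N$ inner nodes, so the list at the root contains a profile within $\eta$ of the minimum. The work at each node is polynomial in $N$ and in the bound on the list size.
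\end{proof}

\begin{thm}\label{thm:oracle}
Under the assumptions of Theorem \ref{thm:main}, a group response can be computed deterministically. The time is $2^{(M/\delta)^{O(1)}}\poly(N,\kappa)$ in Case I, and $\left(N+c(\ba,A)/\eta\right)^{(M/\delta)^{O(1)}}\poly(\kappa)$ in Case II.
\end{thm}
\begin{proof}
All profiles in this proof agree with $\ba$ outside $A$. Let $\bar E$ be $E$ with the capped weights, and put $\bar G(\bb)=E(\ba)-\bar E(\bb)-\pi(D(\ba,\bb))$. Clearly $\bar G\ge G$.

Since $E_A(\ba)\le W$, we have $\bar E(\ba)=E(\ba)$. If $\bar G(\bb)>0$, then the capped active terms of $\bb$ that involve $A$ sum to less than $W$. None of them was then reduced by the cap, so
\begin{equation}\label{eq:cap}
\bar G(\bb)>0\quad\Longrightarrow\quad G(\bb)=\bar G(\bb).
\end{equation}
Let $g_n(m)=\bar E(m,a_{-n})-E(\ba)$. The indicator of $b_i=b_j$ equals $\langle\mathbf e_{a_i}+y_i,\mathbf e_{a_j}+y_j\rangle$. Expanding it gives, with $D=D(\ba,\bb)$,
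\[
-\bar G(\bb)=\sum_{n\in D}\left(g_n(b_n)+\pi_n\right)+\sum_{i<j}\bar w_{ij}\langle y_i,y_j\rangle .
\]

We now turn the error of the simplified weights into extra tolls. By Lemma \ref{lem:error}, the vector
\[
h=(\mathrm{Id}-2\Delta/\delta)^{-1}\mathbf 1=\sum_{k\ge0}(2\Delta/\delta)^k\mathbf 1
\]
is well defined and positive, and it satisfies $\Delta h\le(\delta/2)h$. Put $\tau^\xi_n=c_n(\Delta^\xi h)_n/h_n$. Then $\mathbb E_\xi\tau_n^\xi\le\delta c_n/2$. By the inequality of arithmetic and geometric means,
\[
\sum_{\{i,j\}\subseteq D}2|\bar w_{ij}-\tilde w_{ij}|\le\sum_{\{i,j\}\subseteq D}\Delta^\xi_{ij}\left(c_i\frac{h_j}{h_i}+c_j\frac{h_i}{h_j}\right)\le\tau^\xi(D).
\]
Define
\[
F_\xi(\bb)=\sum_{n\in D}\left(g_n(b_n)+\pi_n+\tau_n^\xi\right)+\sum_{i<j}\tilde w_{ij}\langle y_i,y_j\rangle,
\]
which has the form required by Lemma \ref{lem:dp}. We have $|\langle y_i,y_j\rangle|\le2$, and this product vanishes unless $i,j\in D$. Therefore
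\begin{equation}\label{eq:sand}
-\bar G(\bb)\le F_\xi(\bb)\le-\bar G(\bb)+2\tau^\xi(D).
\end{equation}

As $\xi$ runs through $[0,1)$, each coordinate of each label changes at most once. So $[0,1)$ splits into $\poly(N,\kappa)$ intervals on which the construction is constant, and $\Delta$ is a finite weighted sum. We apply Lemma \ref{lem:dp} to $F_\xi$ for one $\xi$ in each interval. Let $v$ be the smallest value found, attained at $\bb$. We return $\bb$ if $v<0$, and $\ba$ otherwise.

By (\ref{eq:cap}) and (\ref{eq:sand}), the returned profile has net gain at least $-v$. For every competitor $\bb'$,
\[
v\le\mathbb E_\xi F_\xi(\bb')+\eta\le-G(\bb')+\delta\,c(\ba,D(\ba,\bb'))+\eta .
\]
This proves (\ref{eq:gr}).

For the running time, place the origin at one AP. All grid indices and labels then have $O(\kappa+\log(NM/\delta))$ bits, and can be found by bisection. Computing $\psi_r$ is a shortest path problem, and computing $h$ means solving a linear system. The stated bounds now follow from Lemma \ref{lem:dp}, with $J=(M/\delta)^{O(1)}$ and $W\le CM^{4\theta}c(\ba,A)$.
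\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run Algorithm \ref{alg} with the subroutine of Theorem \ref{thm:oracle}. Every update has positive net gain, and so increases $\Phi$. Theorem \ref{thm:phase} gives the certificate and the number of updates.

There are $O(\kappa+\log N)$ phases, and each makes one more call than it makes updates. In every call, $c(\ba,A)/\eta\le2N\Lambda^2$, which is polynomial in $N$ and $1/\varepsilon$. Multiplying the number of calls by the bounds of Theorem \ref{thm:oracle} gives both running times.
\end{proof}

\section{Limits of Certification}\label{sec:hard}

We finally show that certification needs both a restriction on $M$ and a restriction on the distances. The result concerns certified profiles, and not the weaker property in part 1) of Lemma \ref{lem:cons}.

\begin{thm}
Fix $\theta>0$. Computing a $\frac14$-certified profile is NP-hard in each of the following settings:
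\begin{enumerate}
\item the APs lie on a line, $\sigma=1$, and $M$ is part of the input;
\item $M=3$, and the $d_{ij}$ are arbitrary symmetric positive numbers.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:cons}, such a profile approximates $\min E$ within a factor of $2$. We may assume $N\ge3$.

1) Given a 3-SAT formula, create one channel for each literal. Each variable gets an AP of power $1$, whose vacant channels are its two literals. Each clause gets an AP of power $p=N^{-\lceil\theta\rceil-3}$, whose vacant channels are its literals. Place the APs at $1,\dots,N$ on a line, and set all noise powers to $p^2$.

If the formula is satisfiable, put each variable AP on its false literal and each clause AP on a true literal. Then $E\le N^2p^2$. If it is unsatisfiable, every profile puts some clause AP on the channel of a variable AP. Then $E\ge pN^{-\theta}>2N^2p^2$.

2) Given a graph, create one AP for each vertex, with power $1$, all three channels, and noise $N^{-3}$. Set $d_{ij}=1$ on edges and $d_{ij}=N^{\lceil3/\theta\rceil}$ elsewhere. Then $\min E\le1/N$ if the graph is $3$-colorable, and $\min E\ge1$ otherwise.
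\end{proof}

\section{Related Work}\label{sec:related}

With two common channels and equal noise, the channel selection game has the better responses of a cut game. Sch\"affer and Yannakakis in \cite{SY} proved that finding an exact equilibrium of a cut game is PLS-complete. Bhalgat \emph{et al.} in \cite{BCK} computed $(3+\varepsilon)$-approximate equilibria. Caragiannis \emph{et al.} in \cite{CFGS,CFG} developed the method of phases in which heavy and light players face different improvement thresholds. The closest work is \cite{CJ}, where Caragiannis and Jiang added group moves to this method and reached the factor $2.7371$. These cut game results allow arbitrary weights, whereas ours need geometry.

Section \ref{sec:phase} takes the phases and the group moves from \cite{CFGS,CJ}. Those algorithms sort the players once, by a fixed measure of their size. With three or more channels, the cost of an AP can be arbitrarily small compared with its total pair weight even when the AP is far from a best response. We therefore use current costs and tolls instead.

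Sharper guarantees are known under other restrictions. Fotakis \emph{et al.} in \cite{Fot} computed $(1+\varepsilon)$-approximate equilibria of node-weighted cut games with a constant number of distinct weights. Bistritz and Leshem in \cite{BL} analyzed approximate best responses in random interference games. Angel \emph{et al.} in \cite{ABPW} and Bibak \emph{et al.} in \cite{BCC} proved polynomial convergence for two and three colors, respectively, when all pair weights are independently perturbed. Orlin \emph{et al.} in \cite{OPS} computed approximate local optima with error relative to the whole objective. That notion gives no relative guarantee to an individual AP.

Certified algorithms were introduced by Makarychev and Makarychev in \cite{MM}. Angelidakis \emph{et al.} in \cite{Ang} designed one for independent sets in planar graphs. Bumpus \emph{et al.} in \cite{BJV} treated covering and domination problems with polynomially bounded weights. In our setting, the interaction graph is complete and the weights are unbounded.

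Section \ref{sec:oracle} uses several standard ideas. These are shifted grids \cite{HM,Arora}, the Lipschitz extension formula \cite{McS}, packing bounds for the SINR model \cite{Hal}, the aggregation of distant sources \cite{GR}, and the trimming of dynamic programs \cite{IK}. To handle arbitrary powers with an error charged only to the moving APs, we add the screening bound of Lemma \ref{lem:norm} and the contraction bound of Lemma \ref{lem:walk}.

\section{Conclusion}\label{sec:concl}

In this paper, we turned the finite convergence theorem for the AP channel selection game into a polynomial-time approximation scheme, for APs in the plane and a fixed number of channels. The output is nearly a best response for every AP, and it maximizes the potential of a slightly perturbed game exactly. The result is theoretical: the dependence on $M$ and $1/\varepsilon$ is large, and we have not tested the algorithm by simulation.

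Two questions remain. The first is whether an approximate equilibrium without the global certificate can be found in time polynomial in $M$ as well. The second is whether, in the plane, group updates can be replaced by a short sequence of unilateral better responses.

\end{document}
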